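\documentclass[conference]{IEEEtran}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{prf}{Proof}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\title{The Structure of Optimal Packings of $d+k$ Lines in $\R^d$ for Fixed $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Bukh and Cox obtained optimal packings of $d+k$ lines in $\R^d$ by repeating the vectors of a maximal equiangular tight frame in $\R^k$. For most $k$, no such frame exists. We show that repetition is nevertheless forced for every fixed $k$. After the deletion of at most $k-1$ lines, every optimal packing of $d+k$ lines in $\R^d$ splits into $(\log d)^{O_k(1)}$ classes of interchangeable lines, and for each fixed $\varepsilon>0$, a bounded number of classes contain all but $O(d^\varepsilon)$ of the lines. It follows that the reciprocal of the optimal coherence is $\kappa_kd+O_k(1)$, where $\kappa_k$ is an algebraic number given by a finite optimization problem. Along the way, we prove over both $\R$ and $\C$ that when $d$ exceeds a constant multiple of $k^3$, every optimal packing is equiangular apart from $O(k^2)$ lines.
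\end{abstract}

\section{Introduction}
The \textit{line packing problem} asks for $n$ lines through the origin of $\F^d$, with $\F\in\{\R,\C\}$, whose smallest angle is as large as possible. It is a classical question in discrete geometry with uses in coding and communication \cite{StrHea}. There are extensive tables of numerical solutions \cite{CHS,JKM}, but most proofs of optimality require a highly symmetric design that meets a known bound. Much less is known when no such design exists.

Represent the lines by unit vectors $X=\{x_i\}_{i\in[n]}$. The coherence of $X$ is
\[
\mu(X):=\max_{i\neq j}|\langle x_i,x_j\rangle|,
\]
and $X$ is \textit{optimal} if it attains the least possible value $\mu_\F(d,n)$. For $n=d+k$, Bukh and Cox \cite{BukCox} proved that
\begin{equation}\label{eq:bc}
\mu_\R(d,n)\geq\frac{1}{\beta_kn-1},\quad
\beta_k:=\frac{2+(k-1)\sqrt{k+2}}{k(k+1)}.
\end{equation}
Magsino, Mixon and Parshall \cite{MMP} and Glazyrin \cite{Gla} later derived such bounds by linear programming. Equality holds in \eqref{eq:bc} when $\R^k$ contains $\binom{k+1}{2}$ equiangular lines and $\binom{k+1}{2}$ divides $n$. For $k\geq2$, these lines are known to exist only when $k\in\{2,3,7,23\}$, and for $k>3$, they cannot exist unless $k+2$ is an odd square.

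Call two vectors $x_i,x_j$ of a real packing with coherence $\mu$ \textit{twins} if, after possibly negating $x_j$, we have $\langle x_i,x_j\rangle=-\mu$ and $\langle x_i,x_l\rangle=\langle x_j,x_l\rangle$ for all other $l$. Up to signs, a class of mutual twins is the vertex set of a regular simplex, and every permutation of it is a symmetry of the packing. The Bukh--Cox packings consist of $\binom{k+1}{2}$ such classes. What do optimal packings look like for other $k$ and $n$? A few small cases with $k=2$ were solved in \cite{FJM,MixPar}. In general, it is known that at least $d+1$ of the vectors each attain the coherence with at least $d$ others \cite{FJM,CCT}. This leaves on the order of $kd$ angles undetermined, and it says nothing about signs.

We prove three results, none of which assumes the existence of a design.
\begin{enumerate}
\item[(i)] Over $\R$ and $\C$, if $d\geq C_0k^3$ for an absolute constant $C_0$, then every optimal packing is equiangular apart from $O(k^2)$ lines (Theorem~\ref{thm:equi}).
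\item[(ii)] Over $\R$ and for fixed $k$, every optimal packing consists, after the deletion of at most $k-1$ lines, of polylogarithmically many classes of twins. Only boundedly many of these have size at least $n^\varepsilon$ (Theorem~\ref{thm:twins}).
\item[(iii)] For each $k$, there is a computable algebraic number $\kappa_k$ such that
\[
\frac{1}{\kappa_kn-1}\leq\mu_\R(d,n)\leq\frac{1}{\kappa_kn}+O_k(n^{-2})
\]
(Corollary~\ref{cor:sharp}).
\end{enumerate}

The closest earlier work concerns projection constants. The Bukh--Cox argument, as isolated in \cite{MMP}, amounts to bounding the sum of the $k$ largest eigenvalues of a sign matrix. Basso \cite{Bas} expressed the maximal projection constant as a weighted version of this sum, and Kumar, Mohar, Mojallal and Pragada \cite{KMMP} showed that its maximum is attained by a matrix of bounded order. Our problem differs in two ways: the $k$ largest eigenvalues must coincide, and the weights must be integers.

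All of our structural arguments have the same form. We modify an optimal packing without changing the rank of its Gram matrix, and we use a second-order gain to free several lines from all of their contacts. Section~II does this for small perturbations. Sections~III and~IV deduce equiangularity and restrict the sign pattern. Section~V then replaces some lines by twins of others. These lines are chosen by a pigeonhole argument in the spirit of Eisenbrand and Shmonin \cite{EisShm}.

\section{The Rattler Lemma}
Throughout, $k\geq2$, $n=d+k$, $\mu=\mu_\F(d,n)$ and $\lambda:=1+1/\mu$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\one$ for the all-ones vector, and $e_i$ for the standard basis vectors. Viewing an optimal packing $X$ as a $d\times n$ matrix, put
\[
G:=X^*X/\mu,\qquad A:=\lambda I-G.
\]
We call such a matrix $A$ \textit{optimal}, and we denote its columns by $a_i$. It is Hermitian with $A_{ii}=1$ and $|A_{ij}|\leq1$, and its largest eigenvalue $\lambda$ has multiplicity at least $k$. In particular, $\lambda\leq\|A\|_F\leq n$. A pair $\{i,j\}$ is a \textit{contact} if $|A_{ij}|=1$, and it is \textit{loose} otherwise. An index that lies in no contact is a \textit{rattler}.

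We will construct packings from matrices $G'$ that satisfy
\begin{equation}\label{eq:feas}
\begin{gathered}
G'\succeq0,\qquad\operatorname{rank}G'\leq d,\\
G'_{ii}\geq\lambda'-1,\qquad|G'_{ij}|\leq1\quad(i\neq j)
\end{gathered}
\end{equation}
for some $\lambda'>1$. Normalizing vectors with Gram matrix $G'$ gives a packing of coherence at most $1/(\lambda'-1)$, and so $\lambda'\leq\lambda$. If $\lambda'=\lambda$, then this packing is optimal, and every $i$ with $G'_{ii}>\lambda-1$ is a rattler.

Call an optimal matrix \textit{stable} if all nearby optimal matrices have the same rattlers. Its \textit{core} $\mathcal{C}$ is the set of indices that are not rattlers. The following lemma is essentially known \cite{FJM,CCT,JKM}.

\begin{lemma}\label{lem:rattlers}
Every optimal matrix is a limit of stable matrices and has at most $k-1$ rattlers. In a stable matrix, each index in the core lies in at most $k-1$ loose pairs.
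\end{lemma}

\begin{prf}
Rattlers persist under small perturbations. Hence, in any open neighborhood of an optimal matrix, an optimal matrix with the most rattlers is stable.

Let $A$ be stable, and suppose $i\in\mathcal{C}$ has fewer than $d$ contacts. Select a unit vector $w$ that is orthogonal to the vectors in contact with $x_i$ and satisfies $\operatorname{Re}\langle x_i,w\rangle\geq0$. For small $\tau>0$, replacing $x_i$ by $(x_i+\tau w)/\|x_i+\tau w\|$ makes $i$ a rattler, contrary to stability. Thus, $i$ has at least $d$ contacts and lies in at most $k-1$ loose pairs. The core is nonempty, and so $|\mathcal{C}|\geq d+1$. By persistence, the resulting bound on rattlers extends to every optimal matrix. \qed
\end{prf}

Next, we record that
\begin{equation}\label{eq:lambda}
\lambda\geq\frac{n}{6\sqrt{k}}\qquad\text{whenever }n\geq10k^2.
\end{equation}
Following \cite{BukCox}, take a power of four $q\in[k,4k)$, and let the columns of $U$ form $q/2+1$ mutually unbiased bases of $\R^q$ \cite{CamSei}. The matrix $I+\sqrt{q}(U^TU-I)$ has entries in $[-1,1]$, order $q(q+2)/2\leq10k^2$, and largest eigenvalue $1+q^{3/2}/2$ with multiplicity $q$. Repeat each of its indices the same number of times, as often as $n$ allows, and pad with zeros. The result $A'$ has largest eigenvalue $\lambda'\geq n\sqrt{q}/(2q+4)\geq n/(6\sqrt{k})$, and $\lambda'I-A'$ satisfies \eqref{eq:feas}.

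Assume $n\geq10k^2$ from now on. We split the spectral decomposition of $A$ as
\[
A=A_0+Y^*Y,
\]
where $Y^*Y$ is the part with eigenvalues greater than $\lambda/2$. Here $Y$ has $r\leq4n^2/\lambda^2\leq144k$ rows, and we denote its columns by $y_i$. Define
\[
R:=(\lambda I-A_0)^{-1},\qquad\Omega:=A_0R=\lambda R-I.
\]
Then $G=R^{-1}-Y^*Y$, $YR=Y/\lambda$, and $\frac{1}{2n}I\preceq R\preceq\frac{2}{\lambda}I$. Also,
\begin{align}
\lambda\Omega&=A-Y^*Y+A_0RA_0\nonumber\\
&=A-Y^*Y+ARA-(Y^*Y)^2/\lambda.\label{eq:omega}
\end{align}
Both $Y^*Y$ and $A_0RA_0$ lie between $0$ and $2A^2/\lambda$ in the semidefinite order, and $(A^2)_{ii}\leq n$. Therefore,
\begin{equation}\label{eq:small}
|\Omega_{ij}|\leq5n/\lambda^2\leq180k/n=:\omega.
\end{equation}
Finally, taking Schur complements shows that if $P\succ0$ is $n\times n$ and $Y'$ satisfies $Y'P^{-1}Y'^*=YRY^*$, then
\begin{equation}\label{eq:schur}
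P-Y'^*Y'\succeq0,\quad\operatorname{rank}(P-Y'^*Y')=\operatorname{rank}G.
\end{equation}

A \textit{matching} is a set of disjoint pairs of indices. We can now state our tool for producing rattlers.

\begin{lemma}\label{lem:matching}
Suppose $d\geq10^8k^3$ and $A$ is stable. Let $\Theta$ be a Hermitian matrix whose nonzero entries lie on a matching in the core. If
\begin{enumerate}
\item[(i)] $Y\Theta Y^*=0$, and
\item[(ii)] $|A_{ij}+\tau\Theta_{ij}|\leq1$ for all $i,j$ and all small $\tau>0$,
\end{enumerate}
then $\Theta=0$.
\end{lemma}

\begin{prf}
Suppose $\Theta\neq0$. By Carath\'eodory's theorem, we may rescale the pairs by nonnegative factors so that (i) and (ii) still hold and $\Theta$ is nonzero on between $1$ and $r^2+1$ pairs. Let $V$ be the union of these pairs, and note that $|V|\omega\leq1/4$. For $i\in V$, let $\theta_i>0$ be the modulus of the nonzero entry in row $i$.

Put $R_\tau:=R+\tau R\Theta R$. By (i), we have $YR_\tau Y^*=YRY^*$. For small $\tau$, it follows from \eqref{eq:schur} that $G_\tau:=R_\tau^{-1}-Y^*Y$ is positive semidefinite of rank at most $d$. Since $R_\tau^{-1}=R^{-1}-\tau\Theta(I+\tau R\Theta)^{-1}$, we may write
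\[
\begin{gathered}
G_\tau=P_\tau-(A+\tau\Theta),\\
P_\tau=\lambda I+\tau^2\Theta R\Theta+O(\tau^3),
\end{gathered}
\]
where $P_\tau-\lambda I$ is supported on $V\times V$.

Order $V$ by increasing $\theta_i$, and write $\Theta R\Theta=T+T^*$ with $T$ upper triangular and real on the diagonal. We have $\lambda\Theta R\Theta=\Theta^2+\Theta\Omega\Theta$, and $\Theta^2$ is diagonal with entries $\theta_i^2$. By \eqref{eq:small}, every $j\in V$ satisfies
\[
\lambda\sum_{i<j}|T_{ij}|\leq|V|\omega\theta_j^2<\frac{1-\omega}{2}\theta_j^2\leq\lambda T_{jj}.
\]
The Cholesky factorization gives an upper triangular $S$, equal to the identity outside $V\times V$, such that $S^*P_\tau S=\lambda I$ and $S=I-\tau^2T/\lambda+O(\tau^3)$. For small $\tau>0$, the columns of $S$ indexed by $V$ therefore have $1$-norm less than $1$. By (ii), the matrix
\[
S^*G_\tau S=\lambda I-S^*(A+\tau\Theta)S
\]
satisfies \eqref{eq:feas} with $\lambda'=\lambda$, and its diagonal entries on $V$ exceed $\lambda-1$. It tends to $G$ as $\tau\to0$, contrary to stability. \qed
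\end{prf}

\section{Equiangularity}
\begin{thm}\label{thm:equi}
There is an absolute constant $C_0$ such that the following holds for $\F\in\{\R,\C\}$ and $d\geq C_0k^3$. From every optimal packing of $n=d+k$ lines in $\F^d$, one can delete at most $k-1$ lines so that at most $C_0k^3$ loose pairs remain. Furthermore, at least $n-C_0k^2$ of the lines are equiangular, with absolute inner product $\mu$.
\end{thm}

\begin{prf}
Take $C_0=10^8$, and first let $A$ be stable. Suppose the core contains a matching of $r^2+1$ loose pairs. The corresponding Hermitian matrices $y_iy_j^*+y_jy_i^*$ are linearly dependent over $\R$. The coefficients of a dependency define a matrix $\Theta$ that contradicts Lemma~\ref{lem:matching}. Hence, a maximal matching of loose pairs in the core covers at most $2r^2$ indices. These indices meet every loose pair in the core, and by Lemma~\ref{lem:rattlers}, each lies in at most $k-1$ loose pairs. Since $r\leq144k$, both claims follow.

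An arbitrary optimal matrix is a limit of stable matrices. After passing to a subsequence, these have the same core and the same contacts, and contacts survive in the limit. \qed
\end{prf}

In particular, no optimal packing in this range is a tight frame. Otherwise, its Naimark complement would be a unit norm tight frame in $\F^k$ with more than $\max\{k^2,n/2\}$ equiangular vectors. By Gerzon's bound, these vectors would span a single line, whereas a line contains at most $n/k$ vectors of such a frame. For $\F=\R$ and $k=2$, this was proved for all $d>2$ in \cite{CCT}.

\section{The Sign Pattern}
For the rest of the paper, $\F=\R$. In this section, $d\geq C_0k^3$ and $A$ is stable. Let $\mathcal{U}$ be the set of indices in $\mathcal{C}$ that are in contact with every other index in $\mathcal{C}$. The proof of Theorem~\ref{thm:equi} gives $|\mathcal{C}\setminus\mathcal{U}|=O(k^3)$. The submatrix $A_{\mathcal{U}\times\mathcal{C}}$ has entries $\pm1$, and we show that it has low combinatorial complexity.

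We use two standard results. First, Warren \cite{War} showed that $s$ real polynomials of degree at most $3$ in $\ell\leq s$ variables realize at most $(12es/\ell)^\ell$ strict sign patterns. Second, say that a set of columns of a sign matrix is \textit{shattered} if every sign pattern on these columns occurs in some row. Suppose a sign matrix has $q$ rows and no shattered set of $v\geq2$ columns. By the Sauer--Shelah lemma and a theorem of Chazelle and Welzl \cite{ChaWel} (see \cite[Ch.~5]{Mat}), one can form $\lfloor q/2\rfloor$ disjoint pairs of rows so that each column distinguishes the two rows of only $O_v(q^{1-1/v})$ pairs.

\begin{lemma}\label{lem:crossing}
There is $v\geq2$, depending only on $k$, such that any $q$ indices in $\mathcal{U}$ contain a matching of $\lfloor q/2\rfloor$ pairs with the following property. For each $l\in\mathcal{C}$, only $O_k(q^{1-1/v})$ of its pairs $\{i,j\}$ satisfy $A_{il}\neq A_{jl}$.
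\end{lemma}

\begin{prf}
Choose $m\geq3r^2$, depending only on $k$, so that $2^m>(12em)^{3r^2}$. It suffices to show that $A_{\mathcal{U}\times\mathcal{C}}$ has no shattered set of $v:=2m$ columns. Suppose it has one, and let $j_1,\ldots,j_m$ be half of these columns. Each sign pattern on them occurs in at least $2^m\geq2m$ rows. Given any $\Sigma\in\{\pm1\}^{m\times m}$, we may therefore select distinct $i_1,\ldots,i_m\in\mathcal{U}\setminus\{j_1,\ldots,j_m\}$ such that $A_{i_aj_b}=\Sigma_{ab}$.

Read subscripts modulo $m$. For each $c$, the pairs $\{i_a,j_{a+c}\}$ form a matching in the core. Apply Lemma~\ref{lem:matching} to matrices whose entries on this matching are nonnegative multiples of $-A_{ij}$. We find that $0$ is not in the convex hull of the corresponding matrices $A_{ij}(y_iy_j^T+y_jy_i^T)$. A separating hyperplane then gives a symmetric matrix $B_c$ such that
\[
\Sigma_{a,a+c}=\operatorname{sgn}\big(y_{i_a}^TB_c\,y_{j_{a+c}}\big)\qquad\text{for all }a.
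\]
Thus, every $\Sigma$ is a strict sign pattern of one fixed list of $m^2$ cubic polynomials in $m(2r+r^2)$ variables. Warren's bound gives $2^{m^2}\leq(12em)^{3r^2m}$, a contradiction. \qed
\end{prf}

\begin{lemma}\label{lem:close}
If $i,j\in\mathcal{C}$ and $\|a_i-a_j\|_1\leq\lambda/4$, then $A_{ij}=1$.
\end{lemma}

\begin{prf}
Suppose $A_{ij}<1$, so that $G_{ij}\in(-1,1]$. Put $f:=e_i-e_j$, $w:=A^2f/\lambda$ and $K:=I+\tau(I+A/\lambda)ff^T$. Then $\|w\|_\infty\leq1/4$, and
\[
K^TGK=G+\big(2\lambda\tau+O(\tau^2)\big)ff^T-\tau(wf^T+fw^T).
\]
Multiply rows and columns $i$ and $j$ by $1-\tau/2$. For small $\tau>0$, the $(i,j)$ entry lies in $(-1,1)$, the other off-diagonal entries have modulus at most $1$, and the diagonal entries at $i$ and $j$ exceed $\lambda-1$. By \eqref{eq:feas}, this contradicts stability. \qed
\end{prf}

\section{Twin Classes via Exchange}
We now come to the main result.

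\begin{thm}\label{thm:twins}
For each $k\geq2$, there is an effectively computable constant $C$ such that the following holds for all $d$. From every optimal packing of $n=d+k$ lines in $\R^d$, one can delete at most $k-1$ lines and partition the remaining packing into classes of mutual twins so that, for every integer $1\leq M<n$, at most
\[
C\bigg(\frac{\log n}{\log(M+1)}\bigg)^{C}
\]
classes have $M$ or more members.
\end{thm}

\begin{prf}
By enlarging $C$, we may assume that $n$ is large in terms of $k$ and that $M\leq n^{1/10}$. Twins remain twins in a limit, and so, as in Theorem~\ref{thm:equi}, we may also assume that $A$ is stable. Delete the rattlers, make each index in $\mathcal{C}\setminus\mathcal{U}$ its own class, and partition $\mathcal{U}$ into maximal classes of twins. After negating some vectors, members of the same class have equal rows in $A_{\mathcal{U}\times\mathcal{C}}$, and members of different classes do not. Put
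\[
L:=\bigg\lceil\frac{C_1\log n}{\log(M+1)}\bigg\rceil,\qquad
\epsilon:=\frac{c_1}{L^2},
\]
where $C_1$ is large and $c_1>0$ is small in terms of $k$. Note that $n^{-1/2}=o(\epsilon)$, and that $n=O(\lambda)$ by \eqref{eq:lambda}. Implied constants depend only on $k$, and once $n$ is large, they do not depend on $C_1$ or $c_1$.

Suppose that more than $(C_2L)^{4v}$ classes in $\mathcal{U}$ have at least $M$ members, where $C_2$ is large in terms of $k$ and $c_1$. We will construct an optimal packing with at least $k$ rattlers, contrary to Lemma~\ref{lem:rattlers}.

\smallskip
\textit{Step 1: Selecting pairs.}
Consider the rows of these classes in $A_{\mathcal{U}\times\mathcal{C}}$. If $q$ of them pairwise differ in more than $\epsilon n/8$ columns, then Lemma~\ref{lem:crossing} gives $\lfloor q/2\rfloor\epsilon n/8=O(nq^{1-1/v})$, that is, $q=O(\epsilon^{-v})$. By taking a maximal such family, we find $q_1$ classes whose rows pairwise differ in at most $\epsilon n/4$ columns, where $q_1/L^{2v}$ is as large as we like.

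Match these classes using Lemma~\ref{lem:crossing}. For a matched pair $s$, let $b_s$ be the difference of the two rows, let $J_s\subseteq\mathcal{C}$ be its support, and put $h_s:=|J_s|\in[1,n]$. Each column lies in at most $\chi=O(q_1^{1-1/v})$ of the sets $J_s$. Keep $q_2\geq q_1/30$ pairs whose values $h_s$ lie within a factor of $n^{1/10}$ of each other. By Cauchy--Schwarz,
\[
\sum_{s,t}\frac{|J_s\cap J_t|}{\sqrt{h_sh_t}}
=\sum_{l}\bigg(\sum_{s:\,l\in J_s}h_s^{-1/2}\bigg)^2\leq\chi q_2.
\]
For a random selection of $L$ pairs, the expected sum of the terms with $s\neq t$ is at most $L^2\chi/q_2\leq1/2$. Fix a selection for which this sum is at most $1/2$. Since $b_s$ equals $\pm2$ on $J_s$, all real scalars $\alpha_s$ satisfy
\begin{equation}\label{eq:riesz}
\Big\|\sum_s\alpha_sb_s\Big\|^2\geq2\sum_s\alpha_s^2h_s.
\end{equation}

For each selected $s$, match $M$ members of its first class with $M$ members of its second class, and call these $M$ pairs a \textit{group}. This gives $LM$ disjoint pairs $p=(i_p,j_p)$, whose union we denote by $V$. Allowing for the coordinates of the rattlers, all $i,j\in V$ satisfy $\|a_i-a_j\|_1\leq\epsilon n/2+2k\leq\epsilon n$. By Lemma~\ref{lem:close}, every entry of $A_{V\times V}$ equals $1$.

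For $p$ in the group of $s$, define
\[
\rho_p:=\sqrt{\frac{h_s}{n}},\quad
u_p:=\frac{e_{i_p}+e_{j_p}}{2},\quad
f_p:=\frac{e_{i_p}-e_{j_p}}{\rho_p}.
\]
The vectors $u_p$ and $f_p$ form a basis of $\R^V$. We have $1/n\leq\rho_p^2\leq\epsilon$, and
\begin{equation}\label{eq:l1}
\|A(u_p-u_{p'})\|_1\leq\epsilon n,\qquad\|Af_p\|_1=O(n\rho_p).
\end{equation}
Fix an index $o\in V$, and put $W:=(R/\lambda)^{1/2}(A-a_o\one^T)$. Differences of columns of $A$ have entries in $[-2,2]$, and so
\begin{equation}\label{eq:W}
\|Wu_p\|^2=O(\epsilon/n),\qquad\|Wf_p\|^2=O(1/n).
\end{equation}
Obtain $Z$ from $Y$ by appending the rows $\one^T$ and $a_o^TRA$. Since $A$ agrees with $\one\one^T$ on $V\times V$, identity \eqref{eq:omega} gives a matrix $Q$ such that
\begin{equation}\label{eq:Q}
\Omega-W^TW=Z^TQZ\qquad\text{on }V\times V.
\end{equation}

\smallskip
\textit{Step 2: Selecting the exchange.}
Every finite set of vectors contains a basis of its span in which all of the vectors have coordinates in $[-1,1]$, namely, a basis of maximum volume. Apply this to $\{Zu_p\}$ and to $\{Zf_p\}$. Let $\mathcal{B}$ be a set of pairs that includes those used in either basis, with $k\leq|\mathcal{B}|\leq2r+4+k$, and let $V_0$ be its union. We obtain a linear map $\pi\colon\R^V\to\R^{V_0}$ with the following properties:
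\begin{itemize}
\item $\pi$ is the identity on $\R^{V_0}$, and $Z\pi=Z$ on $\R^V$;
\item $\pi u_p$ is a combination of $\{u_b\}_{b\in\mathcal{B}}$, and $\pi f_p$ is a combination of $\{f_b\}_{b\in\mathcal{B}}$, with coefficients in $[-1,1]$.
\end{itemize}
Extend $\pi$ by zero to $\R^n$. The coefficients of $\pi u_p$ sum to $1$, because $\one^T$ is a row of $Z$.

Any matrix $F$ supported on $V_0\times V_0$ has a unique expansion in the matrices $xx'^T$ with $x,x'\in\{u_b,f_b\}_{b\in\mathcal{B}}$. Let $|F|$ denote the largest modulus of a coefficient. With $\rho:=\min_p\rho_p$, any two such matrices $F,F'$ and any matrix $P$ satisfy
\begin{equation}\label{eq:norm}
\begin{aligned}
\|F\|&=O(\rho^{-2}|F|),\\
|FPF'|&=O(\rho^{-2}\|P\|\,|F|\,|F'|).
\end{aligned}
\end{equation}

Consider the diagonal matrices
\[
N_p:=e_{i_p}e_{i_p}^T-e_{j_p}e_{j_p}^T=\rho_p(u_pf_p^T+f_pu_p^T).
\]
At least $L/2$ groups contain no pair from $\mathcal{B}$. Order the pairs in each of these groups, choose an initial segment of each, and sum $\pi N_p\pi^T$ over the chosen pairs. There are at least $(M+1)^{L/2}\geq n^{C_1/2}$ choices, and each sum is determined by $|\mathcal{B}|^2$ coefficients in $[-n,n]$. Since $C_1$ is large, two of the sums agree to within $n^{-4}$ in every coefficient. Subtracting them gives $\delta_p\in\{0,\pm1\}$ such that
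\begin{equation}\label{eq:pigeon}
N_0:=\sum_p\delta_pN_p\quad\text{satisfies}\quad|\pi N_0\pi^T|\leq n^{-4}.
\end{equation}
The $\delta_p$ are not all zero, they vanish on $\mathcal{B}$, and no group contains both signs.

Put $z:=\sum_p|\delta_p|\rho_p$. Then
\begin{equation}\label{eq:z}
n^{-1/2}\leq\rho\leq z\leq LMn^{1/20}\rho\leq n^{1/4}\rho.
\end{equation}
Next, expand
\[
\Xi_0:=WN_0\pi^T=\sum_{b\in\mathcal{B}}(\xi_bu_b^T+\xi_b'f_b^T).
\]
By \eqref{eq:W}, we have $\|\xi_b\|^2=O(z^2/n)$ and $\|\xi_b'\|^2=O(\epsilon z^2/n)$. Furthermore,
\[
\Xi_0\one=\sum_b\xi_b=(R/\lambda)^{1/2}\sum_p\delta_p(a_{i_p}-a_{j_p}).
\]
Let $\alpha_s$ be the sum of $\delta_p$ over the group of $s$, so that $z=\sum_s|\alpha_s|\sqrt{h_s/n}$. Using $R\succeq\frac{1}{2n}I$, then \eqref{eq:riesz}, and then Cauchy--Schwarz, we get
\begin{equation}\label{eq:gain}
\lambda\|\Xi_0\one\|^2\geq\frac1n\sum_s\alpha_s^2h_s\geq\frac{z^2}{L}.
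\end{equation}
Informally, \eqref{eq:pigeon} says that the exchange has almost no first-order effect, while \eqref{eq:gain} measures its second-order gain.

\smallskip
\textit{Step 3: Restoring the rank.}
We seek a symmetric $D$, supported on $V_0\times V_0$, such that
\[
N:=N_0-D,\qquad\Theta':=N(I-W^TWN)^{-1}
\]
satisfy $\pi\Theta'\pi^T=0$. With $\Xi:=\Xi_0-WD$, this equation reads
\begin{equation}\label{eq:fix}
D=\pi N_0\pi^T+\Xi^T(I-WNW^T)^{-1}\Xi.
\end{equation}
Consider the ball $|D-\Xi_0^T\Xi_0|\leq\epsilon z^2/n$, on which $|D|=O(z^2/n)$. By \eqref{eq:W} and \eqref{eq:z}, we have $\|WNW^T\|=O(z/n)$ on this ball, and passing from $\Xi_0$ to $\Xi$ changes each of $\xi_b,\xi_b'$ by $O(z^2n^{-3/2})$. Together with \eqref{eq:pigeon}, this shows that the right-hand side of \eqref{eq:fix} is within $O(z^2n^{-3/2})$ of $\Xi_0^T\Xi_0$ in the norm $|\cdot|$. It therefore maps the ball continuously into itself, and Brouwer's theorem gives a solution. By \eqref{eq:norm} and \eqref{eq:z}, this solution has $\|D\|=O(n^{-1/2})$.

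The absolute values of the entries of $N$ sum to $O(LM)$. By \eqref{eq:small}, the matrix $I-t\Omega N$ is then invertible for all $t\in[0,1]$. Put $\Theta:=N(I-\Omega N)^{-1}$. Both $\Theta$ and $\Theta'$ are supported on $V\times V$, and so the resolvent identity and \eqref{eq:Q} give
\[
\Theta=\Theta'+\Theta Z^TQZ\Theta'.
\]
Since $Z\Theta'Z^T=Z\pi\Theta'\pi^TZ^T=0$, it follows that $Z\Theta Z^T=0$. In particular, $Y\Theta Y^T=0$.

We now perform the exchange. Obtain $S_0$ from the identity matrix by replacing column $j_p$ with $e_{i_p}$ whenever $\delta_p=1$, and column $i_p$ with $e_{j_p}$ whenever $\delta_p=-1$. The matrix $A':=S_0^TAS_0$ has unit diagonal and entries in $[-1,1]$. Its columns indexed by $V_0$ agree with those of $A$, because $A_{V\times V}$ is constant. Also, $S:=S_0(I-D)^{1/2}$ satisfies $SS^T=I+N$.

For $t\in[0,1]$, we have $I+tN\succeq0$, and so the eigenvalues of $A_0(I+tN)$ are real. They are less than $\lambda$ at $t=0$, and they never equal $\lambda$, since
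\[
\lambda I-A_0(I+tN)=R^{-1}(I-t\Omega N).
\]
Hence $P:=\lambda I-S^TA_0S$ is positive definite. Moreover,
\[
SP^{-1}S^T=(I+N)(I-\Omega N)^{-1}R=R+\lambda R\Theta R,
\]
and therefore $YSP^{-1}S^TY^T=YRY^T$. By \eqref{eq:schur}, the matrix $\lambda I-S^TAS$ is positive semidefinite of rank at most $d$. So is the congruent matrix
\[
G':=\lambda(I-D)^{-1}-A'=\lambda I-A'+E,
\]
where $E:=\lambda D+\lambda D(I-D)^{-1}D$ is supported on $V_0\times V_0$. By \eqref{eq:norm} and \eqref{eq:z},
\begin{equation}\label{eq:E}
|E-\lambda\Xi_0^T\Xi_0|=O(\epsilon z^2).
\end{equation}

\smallskip
\textit{Step 4: Producing rattlers.}
It remains to move $E$ onto the diagonal by a congruence. Let $F$ be any symmetric matrix supported on $V_0\times V_0$ with $|F-E|\leq\epsilon z^2$. By \eqref{eq:E} and the bounds on $\xi_b$ and $\xi_b'$, we have $|F|=O(z^2)$, and the coefficients of the terms $f_bf_c^T$ in $F$ are $O(\epsilon z^2)$. Since $c_1$ is small, \eqref{eq:gain} gives
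\begin{equation}\label{eq:g}
g:=\frac{\one^TF\one}{|V_0|}\geq\frac{z^2}{2L|V_0|}.
\end{equation}

The identity on $\R^{V_0}$ is $I_0=\sum_b(2u_bu_b^T+\frac12\rho_b^2f_bf_b^T)$. Since $\one^Tu_b=1$ and $\one^Tf_b=0$, the coefficients of the terms $u_bu_c^T$ in $gI_0-F$ sum to zero. We may therefore write
\[
gI_0-F=T+T^T,
\]
where $T$ depends linearly on $F$ and is a combination of terms of the forms
\[
(u_b-u_{b'})u_c^T,\qquad f_bu_c^T,\qquad f_bf_c^T\quad(\rho_b\leq\rho_c).
\]
The first two kinds have coefficients $O(z^2)$, and the third has coefficients $O(\epsilon z^2)$. By \eqref{eq:l1}, multiplying these terms by $A$ gives matrices whose columns have $1$-norms $O(\epsilon n)$, $O(\sqrt{\epsilon}\,n)$ and $O(n)$, respectively. Since $A'T=AT$, it follows that
\begin{equation}\label{eq:cols}
\|A'Te_l\|_1=O(\sqrt{\epsilon}\,z^2n)\qquad\text{for all }l.
\end{equation}

Put $H:=I+A'/\lambda$ and $K:=I+HT/\lambda$. Then
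\begin{align*}
K^TG'K={}&\lambda I-A'+E+T+T^T+\Phi(F)\\
&-\lambda^{-2}(A'^2T+T^TA'^2),
\end{align*}
where
\[
\Phi(F):=\frac{EHT+T^THE}{\lambda}+\frac{T^THG'HT}{\lambda^2}.
\]
The matrix $\Phi(F)$ is symmetric and supported on $V_0\times V_0$. We have $\|H\|=O(1)$ and $\|G'\|=O(n)$, and so \eqref{eq:norm} and \eqref{eq:z} give $|\Phi(F)|=O(n^{-1/2}z^2)\leq\epsilon z^2$. By Brouwer's theorem, we may choose $F$ so that $F=E+\Phi(F)$. For this choice,
\[
K^TG'K=\lambda I-A'+gI_0-\lambda^{-2}(A'^2T+T^TA'^2).
\]
The last term vanishes outside the rows and columns indexed by $V_0$. By \eqref{eq:cols}, its entries are bounded in modulus by some $\eta=O(\sqrt{\epsilon}\,z^2/n)$, and $\eta<1$. Since $\sqrt{\epsilon}=\sqrt{c_1}/L$ and $c_1$ is small, \eqref{eq:g} implies $g>3\lambda\eta$.

Finally, divide the rows and columns indexed by $V_0$ by $1+\eta$. All off-diagonal entries now have modulus at most $1$. The diagonal entries outside $V_0$ equal $\lambda-1$, and those on $V_0$ are at least
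\[
\frac{\lambda-1+g-\eta}{(1+\eta)^2}>\lambda-1.
\]
By \eqref{eq:feas}, we obtain an optimal packing with at least $|V_0|\geq2k$ rattlers. This is the desired contradiction. Every constant in the argument is effective. \qed
\end{prf}

Taking $M=1$ shows that there are $O_k(\log^Cn)$ classes in total. For fixed $\varepsilon\in(0,1)$, taking $M=\lfloor n^{\varepsilon/2}\rfloor$ then shows that all but $O_{k,\varepsilon}(n^\varepsilon)$ lines belong to $O_{k,\varepsilon}(1)$ classes.

This allows us to identify the best constant in \eqref{eq:bc}. Given a symmetric $\Sigma\in\{\pm1\}^{m\times m}$ with unit diagonal and a probability vector $w\in\R^m$, let $\Sigma_w$ have entries $\sqrt{w_aw_b}\,\Sigma_{ab}$. Call $(\Sigma,w)$ \textit{feasible} if the largest eigenvalue of $\Sigma_w$ has multiplicity at least $k$. With $C$ as in Theorem~\ref{thm:twins}, fix $m:=\lceil C2^C\rceil$ and define
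\[
\kappa_k:=\max\big\{\lambda_{\max}(\Sigma_w):(\Sigma,w)\text{ is feasible}\big\}.
\]
The feasible set is compact, and the next proof shows that it is nonempty.

\begin{cor}\label{cor:sharp}
For each $k\geq2$, the number $\kappa_k$ is algebraic, and there is an algorithm that computes it from $k$. For every $d$, with $n=d+k$,
\[
\kappa_kn-O_k(1)\leq1+\frac{1}{\mu_\R(d,n)}\leq\kappa_kn.
\]
\end{cor}

\begin{prf}
Write $\lambda(n)$ for the middle quantity. Repeating each index of an optimal matrix $t$ times shows that $\lambda(tn)\geq t\lambda(n)$. For the upper bound, it therefore suffices to prove $\limsup\lambda(n)/n\leq\kappa_k$.

Apply Theorem~\ref{thm:twins} with $M=1$ and with $M=\lfloor\sqrt{n}\rfloor$. All but $o(n)$ indices lie in at most $m$ classes of size at least $\lfloor\sqrt{n}\rfloor$. After negating some vectors, $A$ is constant on each block between two such classes, and this constant is $\pm1$ by Theorem~\ref{thm:equi}. Setting the other rows and columns to zero changes $A$ by $o(n)$ in Frobenius norm, and so it changes each eigenvalue by $o(n)$. Pass to a subsequence along which $\lambda(n)/n$ tends to its limit superior, the matrix $\Sigma$ of block values is constant, and the class proportions converge to some $w$. After padding with zero weights, $(\Sigma,w)$ is feasible, and its largest eigenvalue is $\limsup\lambda(n)/n$.

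For the lower bound, fix a maximizer $(\Sigma,w)$ and discard its zero weights. For large $n$, put
\[
t_a:=\lfloor w_an\rfloor,\quad
\nu:=\min_a\frac{t_a}{w_a},\quad
c_a:=\sqrt{\frac{\nu w_a}{t_a}}\leq1.
\]
Let $A'$ have $t_a\times t_b$ blocks with constant values $c_ac_b\Sigma_{ab}$, padded with zeros to order $n$. Its nonzero eigenvalues are those of $\nu\Sigma_w$. Thus, $\nu\kappa_kI-A'$ satisfies \eqref{eq:feas}, and $\lambda(n)\geq\nu\kappa_k=\kappa_kn-O_k(1)$.

Finally, $\kappa_k$ is defined by a first-order formula over $\R$ with rational coefficients, and this formula can be written down from $k$. By Tarski's theorem, $\kappa_k$ is algebraic and computable. \qed
\end{prf}

Theorem~\ref{thm:twins} also restricts the exact value of the optimal coherence.

\begin{cor}\label{cor:degree}
For fixed $k\geq2$ and $n=d+k$, the algebraic degree of $\mu_\R(d,n)$ over $\mathbb{Q}$ is at most $(\log n)^{O_k(1)}$.
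\end{cor}

\begin{prf}
We may assume that $n$ is large. Take a stable $A$. Its core splits into $q=(\log n)^{O_k(1)}$ classes of sizes $t_a$, and it has $O_k(1)$ loose pairs, all between singleton classes. Replace the loose entries by variables $x$, and let $\Sigma(x)$ be the $q\times q$ matrix of block values. For $\lambda'>0$, the matrix $\lambda'I-A_{\mathcal{C}\times\mathcal{C}}(x)$ is positive semidefinite of rank at most $d$ precisely when
\[
\lambda'\operatorname{diag}(1/t_a)-\Sigma(x)
\]
is positive semidefinite with nullity at least $|\mathcal{C}|-d$. This is a sign condition on the coefficients of its characteristic polynomial. These are $q$ rational polynomials of degree at most $q$ in the $O_k(1)$ variables $(\lambda',x)$.

Our packing gives a local maximum of $\lambda'$ on this set. Otherwise, we could lower the coherence of the core by an arbitrarily small perturbation and then restore the rattlers. The set of local maximum values is countable and semialgebraic, and so it is finite. It is defined by a formula with $O_k(1)$ variables, and quantifier elimination \cite[Ch.~14]{BPR} describes it by rational polynomials of degree $q^{O_k(1)}$. Thus, $\lambda$ is a root of a nonzero polynomial of this degree. \qed
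\end{prf}

For $k\in\{2,3,7,23\}$, the results of \cite{BukCox} give $\kappa_k=\beta_k$. We have not evaluated $\kappa_k$ for any other $k$, and our value of $m$ is far too large for a practical search. We also do not know whether the total number of classes in Theorem~\ref{thm:twins} can be bounded in terms of $k$ alone. The logarithm is needed only for the pigeonhole argument behind \eqref{eq:pigeon}. Finally, the proof of Theorem~\ref{thm:twins} does not extend to $\C$, since it relies on the fact that $A_{V\times V}$ is exactly constant.

\end{document}
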